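# A short proof for real-valued multiple-instance learning with queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In real-valued multiple-instance learning, a bag of points is labeled by its distance to an unknown target point. Dooly, Goldman and Kwek proved that the target can be learned exactly from one adversarial bag of $r$ points in $\mathbb{R}^n$ by querying translates of that bag. Their algorithm uses $3n$ queries and $O(nr^2)$ time. We give a simpler proof, in which one inequality reduces the problem to the single-instance case and one subtraction recovers each coordinate. The resulting algorithm uses $n+1$ queries and $O(nr)$ time. A variant uses $n$ queries, which is optimal. We also shorten the reduction from learning DNF.

*Keywords:* Learning theory; Multiple-instance learning; Exact learning; Membership queries

## 1. Introduction

In *multiple-instance* (MI) learning, labels are attached to sets of points, called *bags*, and the learner is not told which point accounts for a label. Dietterich et al. [3] introduced the model to predict drug activity. There a bag lists the likely shapes of a molecule, and the best shape determines how well the molecule binds.

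Since binding strength is a number, Dooly, Goldman and Kwek [4] studied a version in which the label is the distance from the bag to an ideal shape. They showed that learning from given bags is hard. They then introduced the *MI membership query* (MI-MQ), which returns the label of any translate of a given bag. Their main result [4, Theorem 5] is that these queries let a deterministic learner find the target exactly, in $O(nr^2)$ time, whatever bag the adversary supplies.

The purpose of this paper is to prove that theorem more simply. Take a point $p$ of largest norm in the bag, and move the bag far in the direction $-p$. Then $p$ becomes the point closest to the target, and it remains so after a further unit step in any direction. The target can therefore be read from the labels at $n+1$ neighboring positions. The proof (Lemma 4 and Theorem 5) assumes nothing about the bag, uses no outside result, and improves the running time to $O(nr)$.

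## 2. The real-valued multiple-instance model

We use the model of [4]. Let $\|\cdot\|$ be the $L_2$ norm and $e_1,\dots,e_n$ the standard basis of $\mathbb{R}^n$. A *bag* is a finite nonempty set $b\subset\mathbb{R}^n$. For a target $t\in\mathbb{R}^n$, its *label* is $\min_{q\in b}\|q-t\|$.

In the query problem, an adversary chooses $t$ and a bag $b$ of $r$ points. The learner receives $b$ and its label $\ell$. Given a shift $v\in\mathbb{R}^n$, the MI-MQ oracle returns the label of $b+v$. We write the square of this answer as

$$F(v)=\min_{q\in b}\|q+v-t\|^2 .$$

As in [4], each arithmetic operation on reals and each oracle call takes constant time.

## 3. Prior work

The closest work is the original proof in [4], and we know of no later one. That proof treats the dimensions one at a time. For each axis, it slides the bag until the closest point belongs to the set of points that are extreme along that axis. The required distance is found by splitting distances into axial and normal components. It depends on the label, the diameter of the bag, and the gap between the two smallest coordinate values. A parabola fitted to three answers then gives one coordinate of the target.

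The idea of moving the bag far away is thus due to Dooly, Goldman and Kwek. Our change is to let the bag determine the direction, so that one known point serves for all dimensions. This removes the sets of extreme points, the coordinate gaps, the diameter, the splitting into components and the parabola fitting.

The other two ingredients are classical. A farthest point of a set is an exposed point of its convex hull, an observation associated with Straszewicz's theorem [9] (see also Lau [6]). Inequality (1) below is its quantitative form. Locating a point from its distances to $n+1$ affinely independent points is ordinary trilateration, whose noisy version is studied by Moran and Nesterova [7].

Distant queries also appear in the work of Har-Peled et al. [5, Section 4.2], who use them to obtain approximately extreme points from a nearest-neighbor oracle. In that work, and in that of Black and So [2], the point set is hidden and the oracle returns a point of it.

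Our hardness proofs keep the outline of earlier ones. Giving each DNF term its own block of coordinates goes back to Auer et al. [1]. The clause bags, the origin as a reference point, and the use of extra bags to confine the target all come from [4]. We replace the planar triangle gadget of [4] by one sign per literal. Our argument for membership in NP uses standard facts about spheres and polytopes; compare Runge [8] and Vavasis [10].

## 4. Results for the real-valued multiple-instance model

The two subsections are independent. The main theorem is in Section 4.2.

### 4.1. Negative results

The *consistency problem* asks whether some target gives each bag in a list its prescribed label. We take the coordinates and the squared labels to be rational numbers written in binary. Both hardness results of [4] can be proved with targets at the vertices of a cube.

**Lemma 1.** *In $\mathbb{R}^N$, give the bag $\{0\}$ the label $\sqrt N$ and each bag $\{e_i,-e_i\}$ the label $\sqrt{N-1}$. The targets consistent with these bags are exactly the points of $\{-1,1\}^N$.*

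**Proof.** The first label says that $\|t\|^2=N$. Given this, the squared label of $\{e_i,-e_i\}$ is $N+1-2|t_i|$, which equals $N-1$ exactly when $|t_i|=1$. □

The next reduction is essentially that of [4, Theorem 1]. We add a proof of membership in NP, which is not given there.

**Theorem 2.** *The consistency problem is NP-complete.*

**Proof.** Given a 3-CNF formula on $N$ variables, start with the bags of Lemma 1 and read $t_i=1$ as "$x_i$ is true". Represent $x_i$ by $e_i$ and $\bar x_i$ by $-e_i$. A literal has squared distance $N-1$ from $t$ if it is true, and $N+3$ otherwise. Add each clause as the bag of its literals, with label $\sqrt{N-1}$. The consistent targets are now exactly the satisfying assignments.

For membership in NP, guess a closest point $a_i$ in each bag $B_i$, whose label is $\ell_i$. We need $\|t-a_i\|^2=\ell_i^2$, and $\|t-q\|^2\ge \ell_i^2$ for all $q\in B_i$. Subtracting the equation $\|t-a_1\|^2=\ell_1^2$ makes all the other conditions linear. Together with a rational box containing the sphere $\|t-a_1\|=\ell_1$, they define a polytope $P$, and we must certify that $P$ meets this sphere.

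By convexity, it does so exactly when there are $y,z\in P$ with $\|y-a_1\|\le \ell_1\le\|z-a_1\|$. We may take $z$ to be a vertex farthest from $a_1$. We may take $y$ to be the point of $P$ nearest to $a_1$, which is the projection of $a_1$ onto the affine hull of a face. Each is the unique solution of a rational linear system of polynomial size, so they form a short certificate. □

We now give the shorter proof of [4, Theorem 2].

**Theorem 3.** *Learning from real-valued MI examples, with arbitrary polynomially evaluatable hypotheses, is as hard as learning DNF. Also, finding a consistent target point is as hard as finding a consistent $r$-term DNF formula.*

**Proof.** Consider formulas with $r$ terms on $n$ variables. Use $N=2nr$ coordinates, indexed by pairs $(k,y)$ where $1\le k\le r$ and $y$ is a literal. A point $t\in\{-1,1\}^N$ encodes the formula $\phi_t$ whose $k$th term consists of the literals $y$ with $t_{k,y}=-1$. Every $r$-term formula arises in this way.

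For an assignment $x$, let $z_k\in\{0,1\}^N$ indicate the $n$ pairs $(k,y)$ with $y$ false under $x$. Put $c=2-1/n$ and

$$B(x)=\{0,\,cz_1,\dots,cz_r\}.$$

If $x$ falsifies $m_k$ literals of term $k$, then $t\cdot z_k=n-2m_k$, and so

$$\|t-cz_k\|^2=N-2c(n-2m_k)+c^2n=N+c(4m_k-1).$$

Since $\|t\|^2=N$, the label of $B(x)$ is $\sqrt{N-c}$ if $x$ satisfies $\phi_t$, and $\sqrt N$ otherwise.

Labeled assignments can therefore be converted to labeled bags in polynomial time, without knowledge of the formula. Given a hypothesis $h$ for bags, predict that $x$ is positive when $h(B(x))<\sqrt N$. This prediction is wrong only if $h$ is wrong on $B(x)$. Hence both consistency with a sample and PAC error bounds carry over.

For the second claim, add the bags of Lemma 1 to the converted sample. The consistent targets are then exactly the codes of the consistent $r$-term formulas. □

### 4.2. The positive result

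Let $b$ be the adversary's bag and $\ell$ its label. The learner's difficulty is that the oracle does not say which point of the bag it has measured. The following lemma provides a whole ball of shifts for which that point is known in advance.

**Lemma 4.** *Let $p$ be any point of largest norm in $b$, and let $R=\ell+2\|p\|+1$. Let $\lambda\ge0$ satisfy $\lambda\|p-q\|^2\ge R^2$ for all $q\in b\setminus\{p\}$. Then for every $u$ with $\|u\|\le1$,*

$$F(u-\lambda p)=\|(1-\lambda)p+u-t\|^2 .$$

**Proof.** Put $x=t-u$, so that $F(u-\lambda p)=\min_{q\in b}\|q-\lambda p-x\|^2$. Some point of $b$ is at distance $\ell$ from $t$. Hence $\|t\|\le \ell+\|p\|$, and so $\|p-x\|\le R$. For $q\in b\setminus\{p\}$, the choice of $p$ gives

$$2p\cdot(p-q)=\|p-q\|^2+\|p\|^2-\|q\|^2\ \ge\ \|p-q\|^2. \tag{1}$$

Therefore

$$
\begin{aligned}
\|q-\lambda p-x\|^2-\|p-\lambda p-x\|^2
&=\|q-x\|^2-\|p-x\|^2+2\lambda\,p\cdot(p-q)\\
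&\ge -R^2+\lambda\|p-q\|^2\ \ge\ 0,
\end{aligned}
$$

and the minimum is attained at $p$. □

The algorithm, shown in Fig. 1, applies the lemma with $u=0,e_1,\dots,e_n$.

> **Algorithm Locate$(b,\ell)$**
>
> 1. Choose $p\in b$ of largest norm, and let $R=\ell+2\|p\|+1$.
> 2. Let $\lambda=\sum_{q\in b\setminus\{p\}}R^2/\|p-q\|^2$.
> 3. Query the oracle for $F_0=F(-\lambda p)$ and $F_j=F(e_j-\lambda p)$, $j=1,\dots,n$.
> 4. Return the point whose $j$th coordinate is $(1-\lambda)p_j+(1+F_0-F_j)/2$.

Fig. 1. The algorithm Locate. Ties in step 1 are broken arbitrarily, and an empty sum is $0$.

**Theorem 5.** *For every target $t\in\mathbb{R}^n$ and every bag $b$ of $r$ points, Locate outputs $t$. It is deterministic, makes $n+1$ calls to the MI-MQ oracle, and takes $O(nr)$ time in the worst case.*

**Proof.** Let $w=t-(1-\lambda)p$. The number $\lambda$ satisfies the hypothesis of Lemma 4, so

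$$F_0=\|w\|^2,\qquad F_j=\|w-e_j\|^2=F_0-2w_j+1 .$$

Thus $w_j=(1+F_0-F_j)/2$, and step 4 returns $t$. Steps 1 and 2 each make one pass over the bag and take $O(nr)$ time. Successive queries differ in at most two coordinates, so steps 3 and 4 take $O(n)$ time. □

This proves the main theorem of [4], with better bounds.

For an example, take $b=\{(1,0),(0,1)\}$ and $t=(0,2)$, so that $\ell=1$. Choosing $p=(1,0)$ gives $R=4$ and $\lambda=8$. The squared answers are $F_0=53$, $F_1=40$ and $F_2=50$, and the output is $(-7+14/2,\ 0+4/2)=(0,2)$.

One more query can be saved, and this settles the deterministic query complexity.

**Theorem 6.** *Given any bag and its label, a deterministic learner can find the target with $n$ queries in $O(nr)$ time. No deterministic learner always succeeds with fewer than $n$ queries.*

**Proof.** If $b=\{0\}$, then $F_0=\ell^2$ is already known and its query can be omitted. Otherwise $p_k\ne0$ for some $k$. Increase $\lambda$ by $R/|p_k|$, which preserves the hypothesis of Lemma 4, and omit the query for $F_k$. With $w=t-(1-\lambda)p$ as before, the other answers give $\|w\|^2$ and every $w_j$ with $j\ne k$. Hence they give $|w_k|$. Moreover,

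$$w_k=\lambda p_k+(t_k-p_k)\qquad\text{and}\qquad |t_k-p_k|\le \ell+2\|p\|<R\le\lambda|p_k|,$$

so $w_k$ has the sign of $p_k$. This determines $w$, and thus $t$.

For the lower bound, present the bag $\{0\}$ with label $1$, and answer each query $v$ with $\sqrt{1+\|v\|^2}$. After fewer than $n$ queries, some unit vector $t$ is orthogonal to all of them. Both $t$ and $-t$ agree with the label and with every answer. □

## 5. Concluding remarks

We have shown that one shift, computed in linear time, turns the MI query problem into ordinary trilateration. Like the algorithm of [4], ours relies on exact labels and on shifts that may be much longer than the diameter of the bag. Neither is realistic in drug discovery. How many queries are needed when the shifts must be short? How accurately can the target be found when the error in a label grows with the distance?

## References

[1] P. Auer, P.M. Long, A. Srinivasan, Approximating hyper-rectangles: learning and pseudo-random sets, in: Proceedings of the 29th ACM Symposium on Theory of Computing, 1997, pp. 314–323.

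[2] H. Black, G. So, Learning nearest-neighbor maps from adaptive queries, arXiv:2608.07352, 2026.

[3] T.G. Dietterich, R.H. Lathrop, T. Lozano-Pérez, Solving the multiple instance problem with axis-parallel rectangles, Artif. Intell. 89 (1997) 31–71.

[4] D.R. Dooly, S.A. Goldman, S.S. Kwek, Real-valued multiple-instance learning with queries, J. Comput. System Sci. 72 (2006) 1–15 (earlier version in ALT 2001).

[5] S. Har-Peled, N. Kumar, D.M. Mount, B. Raichel, Space exploration via proximity search, arXiv:1412.1398, 2014.

[6] K.-S. Lau, A remark on strongly exposing functionals, Proc. Amer. Math. Soc. 59 (1976) 242–244.

[7] S. Moran, E. Nesterova, Reconstruction and secrecy under approximate distance queries, arXiv:2511.06461, 2025.

[8] V. Runge, Is a finite intersection of balls covered by a finite union of balls in Euclidean spaces?, arXiv:1804.06699, 2018.

[9] S. Straszewicz, Über exponierte Punkte abgeschlossener Punktmengen, Fund. Math. 24 (1935) 139–143.

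[10] S.A. Vavasis, Quadratic programming is in NP, Inform. Process. Lett. 36 (1990) 73–77.
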